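# An accelerated Levenberg-Marquardt method for monotone projection equations and its global complexity bound for the nonlinear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the nonsmooth equations $F(x):=x-\Pi_C(x-G(x))=0$, where $C$ is a convex set with a $\vartheta$-self-concordant barrier and $G$ is monotone on $C$. We assume that a solution lies within a known distance $R$ of the starting point, and that the Jacobian of $G$ has a known Lipschitz constant $H$ within distance $5R$ of that point. By applying Levenberg-Marquardt steps to a sequence of perturbed systems, we obtain $\|F(x)\|\le\epsilon$ from $O(\sqrt\vartheta\log\epsilon^{-1}+(HR^2/\epsilon)^{2/5})$ linear systems. Thus the costs of the constraints and of the nonlinearity are added rather than multiplied. For a monotone nonlinear complementarity problem in $n$ variables, we have $\vartheta=n$. If, in addition, its Fischer-Burmeister merit function $f$ has a compact initial level set, we obtain $\|\nabla f(x)\|\le\epsilon$ from $O(\sqrt n\log\epsilon^{-1}+\epsilon^{-1/3})$ linear systems. In the monotone case, this improves the bound $O(\epsilon^{-2})$ of Ueda and Yamashita.

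**Keywords** Levenberg-Marquardt methods, Global complexity bound, Monotone complementarity problems, Self-concordant barriers

**Mathematics Subject Classification** 90C33, 90C51, 90C60, 49M15

## 1 Introduction

This paper concerns the system of nonsmooth equations

$$F(x):=x-\Pi_C(x-G(x))=0, \tag{1}$$

where $G:\mathbb R^n\to\mathbb R^n$ is continuously differentiable and $\Pi_C$ is the projection onto a closed convex set $C$. Its solutions are those of the variational inequality defined by $C$ and $G$. The nonlinear complementarity problem (NCP) is the case $C=\mathbb R^n_+$, and Karush-Kuhn-Tucker (KKT) systems also have this form [1].

Ueda and Yamashita [2] counted the linear systems solved by a Levenberg-Marquardt method (LMM) for nonsmooth equations. For the NCP with the Fischer-Burmeister merit function $f$, they proved that $O(\epsilon^{-2})$ systems give $\|\nabla f(x)\|\le\epsilon$ when the initial level set is compact. They also proved a logarithmic bound for uniformly P-functions, and suggested that monotonicity of $G$ might lead to a better bound. Later analyses of the LMM for general smooth problems have the same exponent $2$ [3]. For a related stationarity measure, this exponent is sharp among Gauss-Newton-type methods [4].

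For monotone $G$, several other methods are available. We recall their bounds without logarithmic factors. Anchored first-order methods take $O(\epsilon^{-1})$ iterations [5]. Cutting-plane methods [6] depend only logarithmically on $\epsilon$, but their bounds grow at least linearly in $n$. Interior-point methods need $O(\sqrt n)$ linear systems for the NCP, provided that $G$ is affine [7] or compatible with the barrier [8].

When the Jacobian is merely Lipschitz continuous, the Newton proximal extragradient method has the ergodic bound $O(\epsilon^{-2/3})$ [9]. Recent papers [10, 11, 12] reduce the exponent to $2/5$, which is optimal in the oracle models considered there. However, methods of this kind solve a linearized variational inequality at each iteration. For the NCP, solving these subproblems by an interior-point method gives the product $O(\sqrt n\,\epsilon^{-2/5})$ for the number of linear systems. The closest methods that use only linear systems are those of Monteiro, Sicre and Svaiter [13] and Sicre and Svaiter [14], whose ergodic bounds have the exponent $2/3$.

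In this paper, we assume that $G$ is monotone on $C$ with a locally Lipschitz Jacobian, that (1) is solvable, and that $C$ has a $\vartheta$-self-concordant barrier. We construct an accelerated LMM that obtains $\|F(x)\|\le\epsilon$ from

$$O\big(\sqrt\vartheta\log\epsilon^{-1}+\epsilon^{-2/5}\big)$$

linear systems. The first term is the classical bound for affine $G$. The second has the exponent of [10, 11, 12], and it carries neither a logarithm nor a factor depending on $\vartheta$ or $n$. To our knowledge, this additive bound is new. For an NCP with $n$ of order $\epsilon^{-4/5}$, it is $O(\epsilon^{-2/5}\log\epsilon^{-1})$, whereas every applicable bound recalled above is at least of order $\epsilon^{-2/3}$. Cutting-plane bounds remain better for small $n$, and first-order bounds remain better for extremely large $n$.

For the monotone NCP with a compact level set, we then reduce the bound of [2] for $\|\nabla f(x)\|\le\epsilon$ to $O(\sqrt n\log\epsilon^{-1}+\epsilon^{-1/3})$. We also show that the unmodified LMM of [2] has the bound $O(\epsilon^{-4/3})$ when $G$ is monotone on all of $\mathbb R^n$ and the level set is compact.

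Our method uses known ideas. Anchoring goes back to Halpern [15], its combination with extrapolation and Newton-type models is the approach of [10], and barrier and proximal terms are combined in [13]. The new points are the following. We linearize $G$ and the barrier gradient at two different points. We show that one telescoping quantity pays for both linearization errors. Finally, we control the steps by a subdivision whose average cost per iteration is bounded by an absolute constant.

Section 2 collects facts on barriers. Section 3 describes the method and proves that it is well-defined. Section 4 derives the complexity bound, Section 5 treats the NCP, and Section 6 gives some remarks.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\langle\cdot,\cdot\rangle$ for the inner product, and $G'(x)$ for the Jacobian of $G$. The closed ball of radius $r$ about $x$ is $B(x,r)$. All logarithms are natural.

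## 2 Preliminaries

Let $C$ be a closed convex set with nonempty interior.

**Definition 2.1.** *Let $b$ be a convex $C^3$ function on $\operatorname{int}C$ that tends to $+\infty$ at the boundary, and put $|d|_x:=\langle\nabla^2b(x)d,d\rangle^{1/2}$.*

(a) *$b$ is self-concordant if $|D^3b(x)[d,d,d]|\le2|d|_x^3$ for all $x$ and $d$.*

(b) *$b$ is a $\vartheta$-self-concordant barrier if, moreover, $|\langle\nabla b(x),d\rangle|\le\sqrt\vartheta\,|d|_x$ for all $x$ and $d$.*

The Hessian may be singular. Adding a convex quadratic function preserves (a). We use the following standard facts; see [8, Chapter 2] and [16, Chapter 4].

**Lemma 2.1.** *Let $b$ be self-concordant, $x\in\operatorname{int}C$, $u\in\mathbb R^n$ and $t=|u-x|_x$.*

(a) *If $t<1$, then $u\in\operatorname{int}C$ and, for every $d$,*

$$(1-t)|d|_x\le|d|_u\le\frac{|d|_x}{1-t},\qquad |\langle\nabla b(u)-\nabla b(x)-\nabla^2b(x)(u-x),d\rangle|\le\frac{t^2}{1-t}|d|_x.$$

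(b) *If $u\in\operatorname{int}C$, then $\langle\nabla b(u)-\nabla b(x),u-x\rangle\ge t^2/(1+t)$.*

(c) *If $b$ is a $\vartheta$-self-concordant barrier and $u\in C$, then $\langle\nabla b(x),u-x\rangle\le\vartheta$.*

**Remark 2.1.** For $C=\mathbb R^{n-m}\times\mathbb R^m_+$, the logarithmic barrier of the last $m$ variables has $\vartheta=m$. This covers the NCP and the KKT system of a convex program with $m$ inequality constraints.

## 3 The accelerated Levenberg-Marquardt method

The following assumption is in force throughout Sections 3 and 4.

**Assumption 3.1.**

(a) *$b$ is a $\vartheta$-self-concordant barrier for $C$ with $\vartheta\ge1$, and $x^0\in\operatorname{int}C$.*

(b) *For some $\alpha\ge0$, we have $\langle G(x)-G(u),x-u\rangle\ge\alpha\|x-u\|^2$ for all $x,u\in C$.*

(c) *The system (1) has a solution $x^*\in B(x^0,R)$, where $R>0$.*

(d) *$G'$ is Lipschitz continuous with constant $H\ge0$ on $B(x^0,5R)$.*

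The main case is $\alpha=0$. By (d), $L:=\|G'(x^0)\|+5HR$ is a Lipschitz constant of $G$ on $B(x^0,5R)$.

We first choose the parameters. Fix $\omega=10^{-3}$, $\delta=10^{-4}$ and $\gamma=10^{-6}$; these values are chosen only to simplify the proofs. For $\epsilon>0$, let

$$\bar\tau=\alpha+\frac{\epsilon}{2R},\qquad \bar r=\min\Big\{R,\frac{\epsilon}{6(2+L)}\Big\},$$

$$r_0=\min\Big\{R,\frac{\delta}{1+2\|\nabla b(x^0)\|}\Big\},\qquad \tau_0=\max\Big\{\bar\tau,\ HR,\ \frac{4\vartheta\|G(x^0)\|}{\delta r_0}\Big\}.$$

With a pair $(\tau_k,r_k)$ we associate

$$T_k=\sqrt\vartheta+\Big(\frac{Hr_k}{\tau_k}\Big)^{2/5},\qquad \lambda_k=T_k\tau_k,\qquad \mu_k=\frac{\tau_kr_k^2}{T_k^2},\qquad \rho_k=\frac{r_k}{T_k^{3/2}}.$$

The pair moves along the three segments

$$(\tau_0,r_0)\to(\tau_0,R)\to(\bar\tau,R)\to(\bar\tau,\bar r). \tag{2}$$

Only one parameter varies on each segment. From $k$ to $k+1$, its logarithm changes by $\gamma/T_k$ in absolute value, or by less if the end of the segment is reached. Segments of length zero are skipped. Let $K_{\rm outer}$ be the index at which the path (2) is completed. It is finite because $T_k$ is bounded.

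The definitions give

$$\mu_k=\lambda_k\rho_k^2,\qquad H\rho_k\le\lambda_k,\qquad \vartheta\mu_k\le\tau_kr_k^2,\qquad \rho_k\le r_k\le R. \tag{3}$$

In one step, $\log T_k$ changes by at most $0.4\gamma/T_k$. Hence the logarithm of each $q\in\{\tau,r,T,\lambda,\mu,\rho^2\}$ changes by at most $3.2\gamma/T_k$, and so

$$|q_{k+1}-q_k|\le\frac{4\gamma}{T_{k+1}}\min\{q_k,q_{k+1}\}. \tag{4}$$

Next, we define the perturbed systems. For $x\in\operatorname{int}C$ and $w\in\mathbb R^n$, let

$$A_k(x)=G(x)+(\tau_k-\alpha)(x-x^0)+\mu_k\nabla b(x),\qquad Q_k(x;w)=\frac{A_k(x)+\lambda_k(x-w)}{\mu_k}.$$

The sum of $G$ and the normal cone mapping of $C$ is maximal monotone, and so is $\nabla b$. By the sum theorem [17], $Q_k(\cdot\,;w)$ is maximal monotone. Being strongly monotone, it has a unique zero $z_k(w)\in\operatorname{int}C$. These zeros appear only in the analysis.

Let $D_k(x)=\rho_k^{-2}I+\nabla^2b(x)$, and define the dual pair of norms

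$$\|d\|_{k,x}=\big(\rho_k^{-2}\|d\|^2+|d|_x^2\big)^{1/2},\qquad \|g\|_{k,x}^*=\langle D_k(x)^{-1}g,g\rangle^{1/2}.$$

Note that $\|g\|^*_{k,x}\le\rho_k\|g\|$. We call $x$ *acceptable for $(k,w)$* if $x\in\operatorname{int}C$ and $\|Q_k(x;w)\|^*_{k,x}\le\delta$.

A Levenberg-Marquardt (LM) step uses two points, $x\in\operatorname{int}C$ and $\hat x\in\mathbb R^n$. Let $\hat Q(u)$ be the affine mapping obtained from $Q_k(u;w)$ by the replacements

$$G(u)\to G(\hat x)+G'(\hat x)(u-\hat x),\qquad \nabla b(u)\to\nabla b(x)+\nabla^2b(x)(u-x).$$

The *LM step for $(k,w)$ from $(x,\hat x)$* is

$$x^+=\operatorname*{argmin}_{u\in\mathbb R^n}\ \big(\|\hat Q(u)\|^*_{k,x}\big)^2+\omega^2N(u),\qquad N(u):=\rho_k^{-2}\|u-\hat x\|^2+|u-x|_x^2. \tag{5}$$

If $J$ is the Jacobian of $\hat Q$, $D=D_k(x)$ and $\bar x=D^{-1}(\rho_k^{-2}\hat x+\nabla^2b(x)x)$, then

$$x^+=\bar x-(J^\top D^{-1}J+\omega^2D)^{-1}J^\top D^{-1}\hat Q(\bar x).$$

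This is the usual LM formula with scaling matrix $D$. A step and its acceptance test require one evaluation of $G'$, two evaluations of $G$ and a bounded number of linear systems. For the NCP, $D$ is diagonal, so only one of these systems is nontrivial.

The method is as follows.

**The Accelerated Levenberg-Marquardt Method**

**Step 0:** Set $x^{-1}:=x^0$ and $k:=0$.

**Step 1:** If $k=K_{\rm outer}$, return $x^k$. Otherwise, set $v^k:=x^k-x^{k-1}$.

**Step 2:** Compute $x^{k+1}:=\mathrm{Advance}(x^k,0,1)$, where $\mathrm{Advance}(x,s,s')$ is the following recursive procedure.

- **Step 2.1:** Set $w:=x^{k-1}+s'v^k$ and $\hat x:=x+(s'-s)v^k$. Compute the LM step $x^+$ for $(k+1,w)$ from $(x,\hat x)$.
- **Step 2.2:** If $x^+$ is acceptable for $(k+1,w)$, return $x^+$.
- **Step 2.3:** Otherwise, reject the interval $[s,s']$. With $\bar s:=(s+s')/2$, return $\mathrm{Advance}(\mathrm{Advance}(x,s,\bar s),\bar s,s')$.

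**Step 3:** Set $k:=k+1$ and go to Step 1.

We now prove that Step 2 always ends. We begin by showing that an acceptable point is close to the exact zero.

**Lemma 3.1.** *Suppose that $x$ is acceptable for $(k,w)$, and let $z=z_k(w)$. Then $\|x-z\|\le\frac32\delta\rho_k$ and $|x-z|_z\le\frac32\delta$.*

*Proof.* The function $\phi=b+\|\cdot\|^2/(2\rho_k^2)$ is self-concordant with Hessian $D_k$, and $Q_k(\cdot\,;w)-\nabla\phi$ is monotone. Put $t=\|x-z\|_{k,x}$. Lemma 2.1 (b), applied to $\phi$, gives

$$\frac{t^2}{1+t}\le\langle Q_k(x;w),x-z\rangle\le\delta t.$$

Thus $t\le\delta/(1-\delta)$. By Lemma 2.1 (a) for $\phi$, we have $\|x-z\|_{k,z}\le t/(1-t)\le\frac32\delta$, which implies both claims. □

The next lemma gives a condition for acceptance. It requires $x$ to be close to the zero only in the barrier seminorm, and $\hat x$ only in the Euclidean norm.

**Lemma 3.2.** *Suppose that $z=z_k(w)$ satisfies $\|z-x^0\|\le\frac92R$, $|z-x|_x\le\omega$ and $\|z-\hat x\|\le\omega\rho_k$. Then the point $x^+$ in (5) is acceptable for $(k,w)$.*

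*Proof.* Let $N(u)\le1/16$. Then $u\in\operatorname{int}C$, and both $u$ and $\hat x$ lie in $B(x^0,5R)$. Assumption 3.1 (d), Lemma 2.1 (a) and (3) give

$$\|Q_k(u;w)-\hat Q(u)\|^*_{k,x}\le\frac{H\rho_k}{2\mu_k}\|u-\hat x\|^2+\frac43|u-x|_x^2\le\frac32N(u). \tag{6}$$

Since $N(z)\le2\omega^2$ and $Q_k(z;w)=0$, the objective in (5) is at most $9\omega^4+2\omega^4$ at $z$. Consequently,

$$N(x^+)\le11\omega^2\le\tfrac1{16},\qquad\|\hat Q(x^+)\|^*_{k,x}\le\sqrt{11}\,\omega^2.$$

By (6), $\|Q_k(x^+;w)\|^*_{k,x}\le20\omega^2$. Since $|x^+-x|_x\le1/4$, Lemma 2.1 (a) yields $\|d\|_{k,x^+}\ge\frac34\|d\|_{k,x}$ for all $d$. Therefore $\|Q_k(x^+;w)\|^*_{k,x^+}\le27\omega^2\le\delta$. □

To follow the outer iterations, we put

$$z^k=z_k(x^{k-1}),\qquad h^k=x^{k-1}-z^k,\qquad V_k=\|h^k\|^2/\rho_k^2,$$

so that $A_k(z^k)=\lambda_kh^k$. We shall prove the following property by induction:

$$x^k\text{ is acceptable for }(k,x^{k-1}),\quad\text{and}\quad V_k\le T_k. \tag{$I_k$}$$

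Let $G_k(x)=G(x)+(\tau_k-\alpha)(x-x^0)$. This mapping is strongly monotone on $C$ with modulus $\tau_k$. Hence there is a unique $y^k\in C$ such that $\langle G_k(y^k),u-y^k\rangle\ge0$ for all $u\in C$ [1].

**Lemma 3.3.** *Suppose that $(I_k)$ holds. Then*

$$\|h^k\|\le r_k/T_k,\qquad\|y^k-x^0\|\le R,\qquad\|z^k-y^k\|\le2r_k.$$

*In particular, $\|z^k-x^0\|\le3R$.*

*Proof.* The first inequality restates $V_k\le T_k$. By the definition of $y^k$ and monotonicity,

$$(\tau_k-\alpha)\langle y^k-x^0,x^*-y^k\rangle\ge\langle G(y^k),y^k-x^*\rangle\ge\langle G(x^*),y^k-x^*\rangle\ge0.$$

Since $\tau_k>\alpha$, this gives $\|y^k-x^0\|\le\|x^*-x^0\|\le R$.

Let $t=\|z^k-y^k\|$. Strong monotonicity, Lemma 2.1 (c) and (3) give

$$\tau_kt^2\le\langle G_k(z^k),z^k-y^k\rangle\le\lambda_k\|h^k\|t+\mu_k\vartheta\le\tau_k(r_kt+r_k^2).$$

Hence $t\le2r_k$. □

In the next three lemmas, we fix $k<K_{\rm outer}$. The symbols $A,\tau,r,T,\lambda,\mu,\rho$ without a subscript carry the index $k+1$. Define

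$$z(0)=z^k,\qquad z(s)=z_{k+1}(x^{k-1}+sv^k)\quad(0<s\le1),\qquad h(s)=x^{k-1}+sv^k-z(s).$$

Then $h(0)=h^k$, $z(1)=z^{k+1}$ and $h(1)=h^{k+1}$. The curve $z(\cdot)$ may jump at $0$, because the parameters change there. For $0\le s<s'\le1$, write $\Delta z=z(s')-z(s)$ and $\Delta h=h(s')-h(s)$. We have

$$\Delta h+\Delta z=(s'-s)v^k. \tag{7}$$

The following inequality is the basis of the analysis.

**Lemma 3.4.** *Suppose that $(I_k)$ holds. Let $\chi_0=\delta^2/2$, and let $\chi_s=0$ for $s>0$. Then*

$$\frac{\langle\Delta h,\Delta z\rangle}{\rho^2}\ge\frac{\|\Delta z\|^2}{2T\rho^2}+\frac14\min\{|\Delta z|_{z(s)},1\}^2-\chi_s.$$

*Proof.* Put $t=|\Delta z|_{z(s)}$. By Lemma 2.1 (b),

$$\langle A(z(s'))-A(z(s)),\Delta z\rangle\ge\tau\|\Delta z\|^2+\frac\mu2\min\{t^2,t\}. \tag{8}$$

Note that $\lambda/\mu=\rho^{-2}$, $\tau/\mu=1/(T\rho^2)$ and $\min\{t^2,t\}\ge\min\{t,1\}^2$. If $s>0$, the left side of (8) equals $\lambda\langle\Delta h,\Delta z\rangle$, and division by $\mu$ proves the claim.

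Let $s=0$. We still have $A(z(s'))=\lambda h(s')$, while

$$A(z^k)=\lambda h^k+e+(\mu-\mu_k)\nabla b(z^k),\qquad e:=(\tau-\tau_k)(z^k-x^0)-(\lambda-\lambda_k)h^k.$$

By (2), $\tau\ne\tau_k$ is possible only if $r=R$. Thus (4) and Lemma 3.3 give

$$\|e\|\le\frac{4\gamma}{T}(3\tau r+\tau_kr_k)\le\frac{20\gamma\tau r}{T},$$

and hence

$$|\langle e,\Delta z\rangle|\le\frac\tau2\|\Delta z\|^2+\frac{\|e\|^2}{2\tau}\le\frac\tau2\|\Delta z\|^2+200\gamma^2\mu.$$

Since $T\ge\sqrt\vartheta$, Definition 2.1 (b) and (4) give

$$|(\mu-\mu_k)\langle\nabla b(z^k),\Delta z\rangle|\le4\gamma\mu t\le\frac\mu4\min\{t^2,t\}+16\gamma^2\mu.$$

Substituting these estimates into (8), we obtain

$$\lambda\langle\Delta h,\Delta z\rangle\ge\frac\tau2\|\Delta z\|^2+\frac\mu4\min\{t^2,t\}-216\gamma^2\mu.$$

The claim follows because $216\gamma^2\le\delta^2/2$. □

We now bound the work in Step 2 in terms of

$$W_k:=\frac{\langle h^{k+1}-h^k,v^k\rangle}{\rho^2}+\frac{\delta^2}2.$$

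**Lemma 3.5.** *Suppose that $(I_k)$ holds. Then $W_k\ge0$. Step 2 ends after at most $1+8W_k/\delta^2$ LM steps, and $x^{k+1}$ is acceptable for $(k+1,x^k)$.*

*Proof.* Put

$$E(s,s')=\rho^{-2}\|\Delta h\|^2+\tfrac14\min\{|\Delta z|_{z(s)},1\}^2.$$

Taking the inner product of (7) with $\Delta h$ and using Lemma 3.4, we get

$$E(s,s')\le(s'-s)\rho^{-2}\langle\Delta h,v^k\rangle+\chi_s. \tag{9}$$

In particular, $W_k\ge E(0,1)\ge0$.

We claim that an interval with $E(s,s')\le\delta^2$ is never rejected. The input $x$ of a call on $[s,s']$ is $x^k$ if $s=0$, and is acceptable for $(k+1,x^{k-1}+sv^k)$ otherwise. In both cases, Lemma 3.1 and (4) give

$$\|x-z(s)\|\le2\delta\rho,\qquad|x-z(s)|_{z(s)}\le2\delta. \tag{10}$$

If $E(s,s')\le\delta^2$, then $\|\Delta h\|\le\delta\rho$ and $|\Delta z|_{z(s)}\le2\delta$. By (7) and Lemma 2.1 (a),

$$\|\hat x-z(s')\|=\|x-z(s)+\Delta h\|\le3\delta\rho\le\omega\rho,\qquad|z(s')-x|_x\le\frac{4\delta}{1-2\delta}\le\omega.$$

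Moreover, $v^k=(x^k-z^k)-h^k$, so $\|v^k\|\le(1+2\delta)R$. Squaring (7) on $[0,s']$ and using Lemma 3.4, we find $\|z(s')-z^k\|^2\le\|v^k\|^2+\delta^2\rho^2$. Hence $\|z(s')-x^0\|\le\frac92R$ by Lemma 3.3. Lemma 3.2 now proves the claim.

Let $n_j$ be the number of dyadic intervals of length $2^{-j}$ in $[0,1]$ with $E>\delta^2$. We sum (9) over all dyadic intervals of this length. The inner products telescope, and only the first interval has $\chi_s\ne0$. Thus

$$n_j\delta^2\le2^{-j}W_k+\delta^2/2.$$

Since $n_j$ is a nonnegative integer, this implies $n_j\le2^{1-j}W_k/\delta^2$. Therefore $\sum_{j\ge0}n_j\le4W_k/\delta^2$.

Each dyadic interval is tried at most once, and each rejection creates two calls. So the recursion ends after at most $1+8W_k/\delta^2$ calls. Its output is a point accepted with $s'=1$. □

Next, we show that $W_k$ is paid for by a decrease of $V_k$.

**Lemma 3.6.** *Suppose that $(I_k)$ holds. Then*

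$$\Big(1+\frac3{8T_{k+1}}\Big)V_{k+1}+\frac12W_k\le V_k+5\gamma.$$

*Proof.* Take $[s,s']=[0,1]$ and let $\xi=x^k-z^k$. Then $\Delta z=\xi-h^{k+1}$, and $\|\xi\|\le2\delta\rho$ by (10). By (7),

$$\|\Delta h\|^2+\langle\Delta h,\Delta z\rangle=\rho^2(W_k-\delta^2/2).$$

It follows that

$$\begin{aligned}
\|h^k\|^2-\|h^{k+1}\|^2&=\|\Delta h\|^2+2\langle\Delta h,\Delta z\rangle-2\langle\Delta h,\xi\rangle\\
&\ge\tfrac12\|\Delta h\|^2+2\langle\Delta h,\Delta z\rangle-2\|\xi\|^2\\
&=\tfrac12\rho^2(W_k-\delta^2/2)+\tfrac32\langle\Delta h,\Delta z\rangle-2\|\xi\|^2.
\end{aligned}$$

Since $\|\Delta z\|^2\ge\frac12\|h^{k+1}\|^2-\|\xi\|^2$ and $T\ge1$, Lemma 3.4 gives

$$\langle\Delta h,\Delta z\rangle\ge\frac{\|h^{k+1}\|^2}{4T}-\frac12\|\xi\|^2-\frac12\delta^2\rho^2.$$

Combining the two estimates and dividing by $\rho^2$, we obtain

$$\Big(1+\frac3{8T}\Big)V_{k+1}+\frac12W_k\le\frac{\rho_k^2}{\rho^2}V_k+12\delta^2.$$

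By (4) and $(I_k)$, we have $\rho_k^2/\rho^2\le1+4\gamma/T$ and $V_k\le T+4\gamma$. Hence the right side is at most $V_k+4.1\gamma+12\delta^2\le V_k+5\gamma$. □

We can now complete the induction.

**Theorem 3.1.** *Suppose that Assumption 3.1 holds. Then the accelerated LMM is well-defined, $V_0\le4\delta^2$, and $(I_k)$ holds for $0\le k\le K_{\rm outer}$.*

*Proof.* Since $\tau_0\ge HR$, we have $T_0\le\sqrt\vartheta+1$, and so $\sqrt{T_0}\le2\vartheta$. The choices of $r_0$ and $\tau_0$ give

$$\|Q_0(x^0;x^0)\|^*_{0,x^0}\le\frac{\sqrt{T_0}}{\tau_0r_0}\|G(x^0)\|+\rho_0\|\nabla b(x^0)\|\le\delta.$$

Thus $x^0$ is acceptable for $(0,x^{-1})$, and Lemma 3.1 gives $V_0\le4\delta^2\le T_0$.

Suppose that $(I_k)$ holds with $k<K_{\rm outer}$. By Lemma 3.5, $x^{k+1}$ is computed in finitely many steps and is acceptable for $(k+1,x^k)$. By Lemma 3.6 and (4),

$$\Big(1+\frac3{8T_{k+1}}\Big)V_{k+1}\le T_{k+1}+9\gamma\le T_{k+1}+\frac38.$$

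Hence $V_{k+1}\le T_{k+1}$, which proves $(I_{k+1})$. □

## 4 Global complexity bound

Let $K_{\rm total}$ denote the number of all LM steps, including the rejected ones. Put

$$\mathcal L=1+\log\frac R{r_0}+\log\frac{\tau_0}{\bar\tau}+\log\frac R{\bar r}.$$

Then $\mathcal L=O(\log\epsilon^{-1})$ as $\epsilon\to0$, and the problem data enter $\mathcal L$ only through logarithms.

We first check the accuracy of the output.

**Lemma 4.1.** *Suppose that Assumption 3.1 holds, and let $K=K_{\rm outer}$. Then $\|F(x^K)\|\le\epsilon$.*

*Proof.* We have $y^K=\Pi_C(y^K-G_K(y^K))$. Since $\Pi_C$ is nonexpansive, Lemma 3.3 gives

$$\|F(y^K)\|\le(\bar\tau-\alpha)\|y^K-x^0\|\le\epsilon/2.$$

By Lemmas 3.1 and 3.3, $\|x^K-y^K\|\le3\bar r$. Both points lie in $B(x^0,5R)$, where $F$ is Lipschitz continuous with constant $2+L$. Thus $\|F(x^K)\|\le\epsilon/2+3(2+L)\bar r\le\epsilon$. □

Next, we count the outer iterations.

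**Theorem 4.1.** *Suppose that Assumption 3.1 holds. Then*

$$K_{\rm outer}\le3+\frac1\gamma\bigg(2\sqrt\vartheta\,\mathcal L+15\Big(\frac{HR}{\bar\tau}\Big)^{2/5}\bigg).$$

*Proof.* We integrate $T(\tau,r)=\sqrt\vartheta+(Hr/\tau)^{2/5}$ along (2) with respect to $|d\log\tau|+|d\log r|$. The first term contributes at most $\sqrt\vartheta\,\mathcal L$. On each segment, $r/\tau$ is monotone and at most $R/\bar\tau$. Hence the second term contributes at most $\frac52(HR/\bar\tau)^{2/5}$ per segment.

All steps, except at most three, have length $\gamma/T_k$. Along such a step we have $T(\tau,r)\ge T_k/2$, so the step contributes at least $\gamma/2$ to the integral. Comparing the two estimates proves the theorem. □

Our main result follows.

**Theorem 4.2.** *Suppose that Assumption 3.1 holds. Then the accelerated LMM returns $x\in\operatorname{int}C$ with $\|F(x)\|\le\epsilon$, and $K_{\rm total}\le8001K_{\rm outer}+64$. Consequently,*

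$$K_{\rm total}\le c_0\bigg(\sqrt\vartheta\,\mathcal L+\Big(\frac{HR^2}{\epsilon+\alpha R}\Big)^{2/5}\bigg),$$

*where $c_0$ is an absolute constant.*

*Proof.* The accuracy was shown in Lemma 4.1. Let $K=K_{\rm outer}$. By Theorem 3.1, we may sum Lemma 3.6 over $k<K$, which gives

$$\sum_{k<K}W_k\le2V_0+10\gamma K\le8\delta^2+10\gamma K.$$

By Lemma 3.5,

$$K_{\rm total}\le K+\frac8{\delta^2}\sum_{k<K}W_k\le8001K+64.$$

The last assertion follows from Theorem 4.1 and $HR/\bar\tau=2HR^2/(\epsilon+2\alpha R)$. □

**Remark 4.1.** If $\alpha>0$, the bound is $O(\sqrt\vartheta\,\mathcal L+(HR/\alpha)^{2/5})$. The coefficient of $\log\epsilon^{-1}$ is then independent of the conditioning of the problem. In [2, Theorem 4.3], that coefficient grows with the reciprocal of the regularity constant.

**Remark 4.2.** Suppose that $G'$ is locally Lipschitz continuous and (1) is solvable, but $H$ and $R$ are unknown. We can then try $(H,R)=(2^i,2^j)$ for integers $i,j\ge0$ in increasing order of $i+j$. A run is abandoned if it exceeds $8001K_{\rm outer}+64$ steps or if its output violates $\|F(x)\|\le\epsilon$. Some pair satisfies Assumption 3.1 (c) and (d), and its position in the list does not depend on $\epsilon$. Hence the order in $\epsilon$ is unchanged, although the constant factor now depends on the problem.

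## 5 Application to the nonlinear complementarity problem

The NCP asks for $x$ with $x\ge0$, $G(x)\ge0$ and $\langle x,G(x)\rangle=0$. We make the following assumption.

**Assumption 5.1.**

(a) *$G$ is continuously differentiable, and $G'$ is locally Lipschitz continuous.*

(b) *$G$ is monotone on $\mathbb R^n_+$, and the NCP has a solution.*

Take $C=\mathbb R_+^n$, $b(x)=-\sum_i\log x_i$ and any $x^0>0$. Then Assumption 3.1 holds with $\vartheta=n$, $\alpha=0$ and suitable $R$ and $H$, which we regard as given (see Remark 4.2). In this case, $F(x)=\min\{x,G(x)\}$ componentwise.

The Fischer-Burmeister reformulation used in [2] and its merit function are

$$\Phi_i(x)=\sqrt{x_i^2+G_i(x)^2}-x_i-G_i(x),\qquad f(x)=\tfrac12\|\Phi(x)\|^2.$$

They satisfy $\|\Phi(x)\|\le(2+\sqrt2)\|F(x)\|$ [18]. Applying Theorem 4.2 with the tolerance $\epsilon/4$, we get the following bound. It needs neither a compact level set nor a strictly feasible point.

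**Theorem 5.1.** *Suppose that Assumption 5.1 holds. Then the accelerated LMM finds $x>0$ with $\|\Phi(x)\|\le\epsilon$ by solving*

$$O\big(\sqrt n\,\mathcal L+(HR^2/\epsilon)^{2/5}\big)$$

*linear systems, where the implied constant is absolute.*

We turn to the criterion $\|\nabla f(x)\|\le\epsilon$. By the *basic LMM* we mean the method of [2, Section 3] applied to $\Phi$, with the exponent of the residual in its damping parameter set to zero. We need the level set condition of that paper.

**Assumption 5.2.** *The set $\Omega=\{x\mid f(x)\le f(x^0)\}$ is compact.*

The next lemma is contained in [2, Lemma 4.3, inequality (9), Theorem 4.2 and Lemma 5.1].

**Lemma 5.1.** *Suppose that Assumptions 5.1 (a) and 5.2 hold. There are constants $p,c>0$, independent of $\epsilon$, such that the basic LMM has the following properties for every starting point in $\Omega$.*

(a) *An outer iteration from $x$ decreases $f$ by at least $p\|\nabla f(x)\|^2$.*

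(b) *If it reaches $\|\nabla f(x)\|\le\epsilon$ after $K$ outer iterations, it has solved at most $c(K+1)$ linear systems.*

The constants depend only on the parameters of that method, on bounds for $\Phi$ and its generalized Jacobian on $\Omega$, and on a Lipschitz constant of $\nabla f$ on a bounded neighborhood of $\Omega$. They are uniform because the level set of any starting point in $\Omega$ is contained in $\Omega$.

Running the two methods in succession lowers the exponent below $2/5$.

**Theorem 5.2.** *Suppose that Assumptions 5.1 and 5.2 hold, and let $0<\epsilon<1/2$. Compute $y$ with $\|\Phi(y)\|\le\epsilon^{5/6}$ by the accelerated LMM, taking $y=x^0$ if $x^0$ already satisfies this inequality. Then run the basic LMM from $y$. This finds $x$ with $\|\nabla f(x)\|\le\epsilon$ by solving*

$$O\big(\sqrt n\,\mathcal L+\epsilon^{-1/3}\big)$$

*linear systems. Here $\mathcal L=O(\log\epsilon^{-1})$, and the constant implied in the displayed bound depends only on $HR^2$, $p$ and $c$.*

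*Proof.* By Theorem 5.1, the first part needs $O(\sqrt n\,\mathcal L+(HR^2)^{2/5}\epsilon^{-1/3})$ systems. We have $y\in\Omega$ and $f(y)\le\epsilon^{5/3}/2$. Until the basic LMM stops, each of its outer iterations decreases $f$ by more than $p\epsilon^2$. Hence there are at most $\epsilon^{-1/3}/(2p)$ such iterations, and Lemma 5.1 (b) completes the proof. □

Finally, monotonicity also improves the bound for the basic LMM alone, though by less.

**Theorem 5.3.** *Suppose that Assumptions 5.1 (a) and 5.2 hold and that $G$ is monotone on $\mathbb R^n$. Then the basic LMM finds $x$ with $\|\nabla f(x)\|\le\epsilon$ by solving $O(\epsilon^{-4/3})$ linear systems.*

*Proof.* Fix $x\in\Omega$ with $\Phi(x)\ne0$, and omit the argument $x$. Let $s_i=(x_i^2+G_i^2)^{1/2}$. If $s_i>0$, put

$$a_i=(1-x_i/s_i)\Phi_i,\qquad u_i=(1-G_i/s_i)\Phi_i,$$

and otherwise put $a_i=u_i=0$. Then $-\nabla f=a+G'^\top u$ and $\|u\|\le2\|\Phi\|$.

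We have $2(s_i-x_i)(s_i-G_i)=\Phi_i^2$, and $\langle G'u,u\rangle\ge0$ by monotonicity. Together with the Cauchy-Schwarz inequality, these facts give

$$2\|\Phi\|\,\|\nabla f\|\ge\langle u,a\rangle=\sum_{i:\,s_i>0}\frac{\Phi_i^4}{2s_i^2}\ge\frac{\|\Phi\|^4}{2(\|x\|^2+\|G\|^2)}.$$

Since $\Omega$ is compact, there is $\kappa>0$ with $\|\nabla f\|^2\ge\kappa f^3$ on $\Omega$.

Let $f_j$ be the merit value after $j$ outer iterations. Lemma 5.1 (a) gives $f_j-f_{j+1}\ge p\kappa f_j^3$. By the convexity of $t\mapsto t^{-2}$, we get $f_{j+1}^{-2}-f_j^{-2}\ge2p\kappa$ whenever $f_{j+1}>0$. Thus, after $O(\epsilon^{-4/3})$ iterations, either the method has stopped or $f_j\le\epsilon^{2/3}$. In the latter case, at most $\epsilon^{2/3}/(p\epsilon^2)$ further iterations are possible. Lemma 5.1 (b) gives the result. □

## 6 Concluding remarks

For solvable monotone projection equations with a locally Lipschitz Jacobian of $G$ and a $\vartheta$-self-concordant barrier for $C$, we have obtained an $\epsilon$-solution from $O(\sqrt\vartheta\log\epsilon^{-1}+\epsilon^{-2/5})$ linear systems. For the monotone NCP with a compact level set, the exponent in the stationarity bound of [2] drops from $2$ to $1/3$ with acceleration. It drops to $4/3$ for the basic LMM alone when $G$ is monotone on $\mathbb R^n$. This confirms the suggestion made in [2].

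Our proofs rely on monotonicity, so they do not improve the bounds of [2] for general nonsmooth equations or for nonmonotone P-functions. The absolute constants are large, and we make no claim about practical performance. We also do not know whether the exponents $1/3$ and $4/3$ are sharp.
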